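\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\Pn}{\mathcal P_n}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Optimal bump functions and B-splines]{Optimal bump functions and B-splines\\
{\Small A short proof of Wojtowytsch's theorem on shallow ReLU networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the infinitely wide shallow ReLU networks on $\R^d$, $d$ odd, which equal $1$ at the origin and vanish outside the unit ball. Wojtowytsch showed that exactly one radial function minimizes the weight decay regularizer among them, described its shape, and proved that the minimum grows linearly in $d$. We give a short proof of this theorem. It rests on the observation that the derivative of the optimal profile is, up to a power of the radius $r$, a single B-spline in the variable $r^2$.

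We also correct the asymptotic constant by a factor of two, cover bumps with a plateau by the same argument, and deduce that the original problem has no non-radial minimizers.
\end{abstract}

\maketitle

\section{Introduction}

A wide neural network can fit given data in many ways, and weight decay selects among them by the size of the weights. In more than one dimension, the selected function is rarely known. An exception is the bump function problem of Wojtowytsch \cite{W}, where the label $1$ is prescribed at the origin and the label $0$ outside the unit ball. By \cite[Theorem 3.1]{W}, this problem has a unique radial solution $f_d^*$ in every odd dimension $d=2n+1$. The solution is $C^n$ away from the origin, its profile is strictly decreasing and initially linear, and its cost grows linearly in $d$.

The purpose of this note is to give a simpler proof. If a ReLU neuron with bias $-\sqrt t$ is averaged over the sphere of radius $r$, then the $r$-derivative of the average is a constant multiple of
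\[
r^{-2n}\,(r^2-t)_+^n .
\]
In the variable $r^2$, averaged networks are therefore superpositions of truncated powers. This shortens each part of the argument.

\begin{enumerate}
\item {\bf Lower bound.} Differentiating $n+1$ times recovers the distribution of squared biases from the function. Its uniqueness, its support and its vanishing moments follow at once. We need no auxiliary one-dimensional network and no structure theory of Barron spaces.

\item {\bf Construction.} The optimal weights are the coefficients of a B-spline. They are given by a product formula which displays their signs, so there is no generalized Vandermonde system to analyze.

\item {\bf Shape.} Compact support and monotonicity both follow from the B-spline recurrence, while smoothness and linearity near the origin are visible in the formula. This replaces the regularity theory for radial Barron functions and the inductive count of zeros in \cite{W}.
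\end{enumerate}

The outcome is the formula
\begin{equation}\label{eq formula}
f_d^*(x)=\frac{\int_{|x|}^\infty \rho^{1-d}\,M(\rho^2)\dd\rho}{\int_0^\infty \rho^{1-d}\,M(\rho^2)\dd\rho},
\end{equation}
where $M$ is the B-spline whose knots are the points of maximal error in the best approximation of $\sqrt t$ on $[0,1]$ by polynomials of degree at most $n$. Beyond basic analysis, we quote two results: Chebyshev's alternation theorem and the limit which defines the Bernstein constant. Both are also used in \cite{W}.

Section \ref{section barron} fixes the definition of the regularizer. The theorems are stated in Section \ref{section results} and proved in Section \ref{section proofs}, with the proofs of three short lemmas postponed to Appendix \ref{appendix proofs}. Section \ref{section applications}, which is not needed for the main proof, rules out non-radial minimizers. Section \ref{section conclusion} lists remaining questions.

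\subsection{Previous work}

Theorems \ref{theorem 1} and \ref{theorem 2} are due to \cite{W}, up to the constants discussed below. Numbered references to that work refer to its arXiv version. Park, Pelakh and Wojtowytsch \cite{PPW} use the first theorem as a benchmark for training algorithms. We know of no proof other than the original one.

We keep the central idea of \cite{W}: average over rotations, derive moment conditions on the biases, and test them against the error of a best polynomial approximation, whose extremal points are counted by Rolle's theorem. The second derivative of an averaged neuron is also computed there, in the proof of Lemma 4.1, where it serves to establish regularity. Our contribution is to base the whole argument on the first derivative and to recognize the minimizer as an integrated B-spline.

Ongie, Willett, Soudry and Srebro \cite{OWSS} described the regularizer through the Radon transform. Their Proposition 4 expresses it through derivatives of the profile for radial functions in odd dimension, and is a precursor of Lemma \ref{lemma moments}. Recovering a measure from a mixture of truncated powers by differentiation is classical, see Williamson \cite{Wi}.

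Lemma \ref{lemma spline} is the positivity of B-splines, found in Curry and Schoenberg \cite{CS}. We include a proof by the recurrence of Cox \cite{C} and de Boor \cite{dB}, which goes back to Popoviciu and Chakalov \cite{dBP}.

\subsection{Notation}

Throughout, $d=2n+1$ with $n\geq0$. We write $\sigma(z)=\max\{z,0\}$, and $z_+^n=z^n$ for $z>0$, $z_+^n=0$ for $z\leq0$, also when $n=0$. The polynomials of degree at most $n$ form the space $\Pn$, and $\|\mu\|$ is the total variation norm of a signed measure. The uniform probability measure on $S^{d-1}$ is $\tau$, and
\[
\bar f(r)=\int_{S^{d-1}}f(r\theta)\dd\tau_\theta
\]
is the spherical mean of $f$. If $f$ is radial, then $\bar f$ is its profile.

\section{Weight decay and Barron spaces}\label{section barron}

As in \cite[Section 2]{W}, the \emph{Barron semi-norm} $[f]_\B$ is the infimum of the weight decay cost $\frac12\int a^2+|w|^2\dd\pi$ over all probability measures $\pi$ on $\R\times\R^d\times\R$ such that
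\[
f(x)=f(0)+\int a\,\big[\sigma(w^Tx+b)-\sigma(b)\big]\dd\pi_{(a,w,b)}\qquad\forall\ x\in\R^d.
\]
It is infinite if there is no such $\pi$ of finite cost. We say that a finite signed measure $\alpha$ on $S^{d-1}\times\R$ \emph{represents} $f$ if
\begin{equation}\label{eq representation}
f(x)=f(0)+\int\big[\sigma(\nu^Tx-b)-\sigma(-b)\big]\dd\alpha_{(\nu,b)}\qquad\forall\ x\in\R^d.
\end{equation}
The homogeneity of $\sigma$ gives the usual reformulation
\begin{equation}\label{eq seminorm}
[f]_\B=\inf\big\{\|\alpha\|:\alpha\text{ represents }f\big\}.
\end{equation}
Indeed, given $\pi$, push the measure $a|w|\cdot\pi$ forward by $(a,w,b)\mapsto(w,-b)/|w|$ and use $2|a||w|\leq a^2+|w|^2$. Given $\alpha\neq0$ with sign $s=\mathrm d\alpha/\mathrm d|\alpha|$, push $|\alpha|/\|\alpha\|$ forward by $(\nu,b)\mapsto\|\alpha\|^{1/2}(s,\nu,-b)$.

The minimizers below consist of the constant $1$ and of neurons with $0\leq b\leq1$. They therefore lie in the Barron space $\B(\R^d)$ of \cite{W}, whose norm $\|f\|_\B\geq[f]_\B$ also charges for biases. For the same reason, nothing changes if only representations $f(x)=\int a\,\sigma(w^Tx+b)\dd\pi$ are admitted, since the constant $1=\delta\,\sigma(1/\delta)$ has arbitrarily small weight decay cost.

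\section{Statements of Main Results}\label{section results}

Set
\[
E_n=\min_{p\in\Pn}\ \max_{t\in[0,1]}\big|\sqrt t-p(t)\big|>0.
\]
Substituting $t=s^2$ and taking even parts, we see that $E_n$ is also the error of best uniform approximation of $|s|$ on $[-1,1]$ by polynomials of degree at most $2n$. Bernstein \cite{B} proved that the limit
\begin{equation}\label{eq bernstein}
\beta=\lim_{n\to\infty}2n\,E_n
\end{equation}
exists and is positive. This is the \emph{Bernstein constant}, and $\beta=0.280169\ldots$ by \cite{VC}.

\begin{theorem}\label{theorem 1}
Let $d=2n+1$. The semi-norm $[\cdot]_\B$ attains its minimum over
\[
\F=\big\{f\in C(\R^d): f(0)=1,\ f(x)=0\text{ for }|x|\geq1\big\},
\]
and exactly one minimizer $f_d^*$ is radial. It lies in $\B(\R^d)$ and has the following properties.
\begin{enumerate}
\item $f_d^*\in C^n(\R^d\setminus\{0\})$.
\item Its profile is strictly decreasing on $[0,1]$, so $0\leq f_d^*\leq1$.
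\item Its profile is linear with negative slope on $[0,r_d]$ for some $r_d>0$.
\end{enumerate}
Moreover,
\[
[f_d^*]_\B=\frac2{E_n},\qquad\text{and hence}\qquad\lim_{d\to\infty,\ d\text{ odd}}\frac{[f_d^*]_\B}{d}=\frac2\beta\approx7.14 .
\]
\end{theorem}

The limit is printed as $1/\beta\approx3.6$ in \cite[Theorem 3.1]{W}, for the same semi-norm. This is a slip by a factor of two. The proof there also arrives at the value $2/E_n$ (written $2\gamma_n$), but it then applies \eqref{eq bernstein} in the form $nE_n\to\beta$.

The second theorem concerns bumps with a plateau. Let $E_{n,\eps}$ be defined like $E_n$, with $[\eps^2,1]$ in place of $[0,1]$.

\begin{theorem}\label{theorem 2}
Let $d=2n+1$ and $\eps\in(0,1)$. The semi-norm $[\cdot]_\B$ attains its minimum over $\F_\eps=\{f\in\F: f(x)=1\text{ for }|x|\leq\eps\}$, and exactly one minimizer $f_{d,\eps}^*$ is radial. It lies in $\B(\R^d)\cap C^n(\R^d)$, its profile is strictly decreasing on $[\eps,1]$, and
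\[
[f_{d,\eps}^*]_\B=\frac2{E_{n,\eps}}\geq\frac{2\sqrt d}{(1-\eps^2)^{\frac{d+1}2}}.
\]
\end{theorem}

In \cite[Theorem 3.2]{W}, the lower bound has $\eps^2$ in place of the factor $2$ and is stated for large $d$.

\section{Proofs of the Main Results}\label{section proofs}

We use three lemmas, which are proved in Appendix \ref{appendix proofs}. The first describes the averaged neuron
\[
\phi_t(r)=\int_{S^{d-1}}\sigma\big(r\nu_1-\sqrt t\,\big)\dd\tau_\nu,\qquad r,t\geq0.
\]

\begin{lemma}\label{lemma neuron}
With $\kappa=\phi_0(1)>0$, we have $\displaystyle\phi_t(r)=\kappa\int_0^r\rho^{-2n}(\rho^2-t)_+^n\dd\rho$.
\end{lemma}

The second turns the constraints into moment conditions. It does not require $f$ to be radial.

\begin{lemma}\label{lemma moments}
Let $f\in\F$ and $[f]_\B<\infty$. All measures which represent $f$ have the same push-forward $\mu_f$ under $(\nu,b)\mapsto t=b^2$. In particular $\|\mu_f\|\leq[f]_\B$. The measure $\mu_f$ is supported in $[0,1]$, and
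\begin{equation}\label{eq moments}
\bar f(r)=1+\int\phi_t(r)\dd\mu_f,\qquad\int q\dd\mu_f=0\quad\forall\ q\in\Pn,\qquad\int\sqrt t\dd\mu_f=2.
\end{equation}
If $f\in\F_\eps$, then $\mu_f$ is supported in $[\eps^2,1]$.
\end{lemma}

The third is the basic property of the B-spline $M$ with knots $t_0,\dots,t_{n+1}$.

\begin{lemma}\label{lemma spline}
For $t_0<\dots<t_{n+1}$, the function
\[
M(u)=\sum_{i=0}^{n+1}\omega_i\,(u-t_i)_+^n,\qquad\omega_i=\prod_{j\neq i}\frac1{t_j-t_i},
\]
is positive on $(t_0,t_{n+1})$ and zero outside $[t_0,t_{n+1}]$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{theorem 1}]
{\bf Step 1. The knots.} Let $p\in\Pn$ attain $E_n$ and put $e(t)=\sqrt t-p(t)$. Chebyshev's alternation theorem \cite[Theorem 10.1]{T} states that the error of the best approximation from $\Pn$ to a continuous function on a compact interval attains its maximal modulus, with alternating signs, at $n+2$ points. Call them $t_0<\dots<t_{n+1}$.

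Since $e^{(n+1)}$ has no zero in $(0,1)$, Rolle's theorem shows that $e'$ has at most $n$ zeros there. So $|e|=E_n$ holds at no more than $n$ interior points. Consequently
\[
\{t\in[0,1]:|e(t)|=E_n\}=\{t_0,\dots,t_{n+1}\},\qquad t_0=0,\quad t_{n+1}=1.
\]

{\bf Step 2. Lower bound.} For every $f\in\F$ of finite semi-norm, Lemma \ref{lemma moments} gives
\begin{equation}\label{eq duality}
2=\int e\dd\mu_f\leq\int|e|\dd|\mu_f|\leq E_n\|\mu_f\|\leq E_n\,[f]_\B.
\end{equation}

{\bf Step 3. The minimizer.} Let $M$ and $\omega_i$ belong to the knots from Step 1. By Lemma \ref{lemma neuron},
\[
h(r):=\sum_{i=0}^{n+1}\omega_i\,\phi_{t_i}(r)=\kappa\int_0^r\rho^{-2n}M(\rho^2)\dd\rho.
\]
By Lemma \ref{lemma spline}, $h$ increases strictly on $[0,1]$ and is constant on $[1,\infty)$. It is continuous, and for $n\geq1$ it is $C^n$ on $(0,\infty)$ because $M\in C^{n-1}$. Since $M(u)=\omega_0u^n$ on $(0,t_1]$, it is linear on $[0,\sqrt{t_1}]$. Thus
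\[
f_d^*(x):=1-\frac{h(|x|)}{h(1)},
\]
which is the function \eqref{eq formula}, lies in $\F$ and has properties (1)--(3).

Put $m_i=-\omega_i/h(1)$. By construction, $\tau\otimes\sum_im_i\delta_{\sqrt{t_i}}$ represents $f_d^*$. Hence $f_d^*\in\B(\R^d)$, $[f_d^*]_\B\leq\sum_i|m_i|$, and $\mu^*:=\mu_{f_d^*}=\sum_im_i\delta_{t_i}$. The product $\omega_i$ has sign $(-1)^i$, so all the numbers $m_i\,e(t_i)$ have the same sign. The equality in \eqref{eq duality} now reads
\[
2=\sum_im_i\,e(t_i)=E_n\sum_i|m_i|\geq E_n\,[f_d^*]_\B.
\]
By Step 2, $f_d^*$ is a minimizer and $[f_d^*]_\B=2/E_n$. The limit follows from \eqref{eq bernstein}.

{\bf Step 4. Uniqueness.} If $f$ is any minimizer, then equality holds throughout \eqref{eq duality}, so $\mu_f$ is supported in $\{t_0,\dots,t_{n+1}\}$. Choose $\lambda$ such that $\mu_f-\lambda\mu^*$ has no mass at $t_0$. This measure annihilates $\Pn$ and lives on $n+1$ points, where elements of $\Pn$ take arbitrary values. It is therefore zero, and integrating $\sqrt t$ shows that $\lambda=1$. By \eqref{eq moments}, $f$ and $f_d^*$ have the same spherical means. If $f$ is radial, then $f=f_d^*$.
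\end{proof}

\begin{remark}
The Lipschitz bound of \cite{W} also follows. By Lemma \ref{lemma neuron}, each $\phi_t$ is $\kappa$-Lipschitz, and $2\kappa=\int|\nu_1|\dd\tau\leq d^{-1/2}$. So the Lipschitz constant of $f_d^*$ is at most $d^{-1/2}/E_n=O(\sqrt d)$.
\end{remark}

\begin{example}
For $d=3$ we have $p(t)=t+\frac18$ and $E_1=\frac18$, and the knots are $0,\frac14,1$. The spline is $M(u)=\min\{4u,\frac43(1-u)\}$ on $[0,1]$. Formula \eqref{eq formula} gives the profile $1-\frac32r$ on $[0,\frac12]$ and $(1-r)^2/(2r)$ on $[\frac12,1]$, in agreement with \cite[Example 4.4]{W}. The weights are $(m_0,m_1,m_2)=(-6,8,-2)$, and $[f_3^*]_\B=16$.
\end{example}

\begin{proof}[Proof of Theorem \ref{theorem 2}]
By the last statement of Lemma \ref{lemma moments}, Steps 1--4 apply with $[\eps^2,1]$, $E_{n,\eps}$ and $\F_\eps$ in place of $[0,1]$, $E_n$ and $\F$. The only difference is that $t_0=\eps^2$, so $h$ vanishes on $[0,\eps]$ and increases strictly on $[\eps,1]$. In particular, the minimizer is also smooth near the origin.

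It remains to estimate $E_{n,\eps}$. The binomial series reads $\sqrt{1-z}=1-\sum_{k\geq1}a_kz^k$ with $a_k>0$ and $\sum_ka_k=1$. Dividing by $1-z$, we see that $\sum_{k>n}a_k$ is the $n$-th Taylor coefficient of $(1-z)^{-1/2}$, so
\[
\sum_{k>n}a_k=\prod_{k=1}^n\frac{2k-1}{2k}\leq\prod_{k=1}^n\sqrt{\frac{2k-1}{2k+1}}=\frac1{\sqrt d}.
\]
Truncating the series at degree $n$, with $z=1-t\in[0,1-\eps^2]$, yields $E_{n,\eps}\leq d^{-1/2}(1-\eps^2)^{n+1}$.
\end{proof}

\section{An Application}\label{section applications}

Step 4 locates the biases of every minimizer, radial or not. This allows us to answer the first question in \cite[Section 7]{W}. The passage from neurons to hyperplane integrals and Fourier transforms below is standard, compare \cite{OWSS}.

\begin{corollary}\label{corollary unique}
For odd $d$, the function $f_d^*$ is the only minimizer of $[\cdot]_\B$ in $\F$.
\end{corollary}

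\begin{proof}
{\bf Step 1. A representation with $d+2$ biases.} Let $f$ be a minimizer, so that $\mu_f=\mu^*$. As $t_0=0$, the numbers $\pm\sqrt{t_i}$ take exactly $d+2$ values $b_1,\dots,b_{d+2}$. Set $K=S^{d-1}\times\{b_1,\dots,b_{d+2}\}$, and choose measures $\alpha_k$ which represent $f$ and satisfy $\|\alpha_k\|\to[f]_\B=\|\mu^*\|$. Each $\alpha_k$ pushes forward to $\mu^*$, so $|\alpha_k|(K)\geq\|\mu^*\|$, and the mass of $|\alpha_k|$ outside the compact set $K$ tends to zero. The integrand in \eqref{eq representation} is continuous and bounded by $|x|$. Hence a weak-$*$ limit point $\alpha$ of the restrictions $\alpha_k|_K$ represents $f$.

{\bf Step 2. Symmetry.} Write $\hat\psi(\xi)=\int\psi(x)e^{-i\xi^Tx}\dd x$. Let $Y\in C^\infty(S^{d-1})$ have mean zero, let $\eta\in C_c^\infty(0,\infty)$, and define a Schwartz function $\psi$ by $\hat\psi(\rho\nu)=\eta(\rho)Y(\nu)$ for $\rho>0$, $\nu\in S^{d-1}$. Integration by parts and one-dimensional Fourier inversion give
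\[
\int\sigma(\nu^Tx-b)\,\Delta\psi\dd x=\int_{\{\nu^Tx=b\}}\psi
=\frac1{2\pi}\int_0^\infty\eta(\rho)\big[Y(\nu)e^{i\rho b}+Y(-\nu)e^{-i\rho b}\big]\dd\rho.
\]
We integrate against $\alpha$ and use $\int\Delta\psi\dd x=0$. Since the set of the $b_j$ is symmetric, there are $c_j\in\mathbb C$, independent of $\eta$, such that
\[
\int f\,\Delta\psi\dd x=\int_0^\infty\eta(\rho)\sum_{j=1}^{d+2}c_je^{i\rho b_j}\dd\rho.
\]
The left side can also be computed by Parseval's identity in polar coordinates. As $\eta$ is arbitrary, we obtain
\[
\sum_{j=1}^{d+2}c_je^{i\rho b_j}=C\rho^{d+1}G(\rho)\quad\forall\ \rho>0,\qquad G(\rho):=\int_{S^{d-1}}\hat f(-\rho\nu)\,Y(\nu)\dd\tau_\nu,
\]
with a constant $C\neq0$. The function $G$ is continuous and $G(0)=0$, so the exponential sum is $o(\rho^{d+1})$ as $\rho\to0$. Thus $\sum_jc_jb_j^k=0$ for $k=0,\dots,d+1$, which forces all $c_j$ to vanish. Hence $G\equiv0$ for every $Y$ of mean zero. This means that $\hat f$ is radial. So is $f$, and $f=f_d^*$ by Theorem \ref{theorem 1}.
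\end{proof}

\section{Conclusion and Open Problems}\label{section conclusion}

In the squared radius, the bump function problem is a problem about splines. Best approximation of $\sqrt t$ determines the knots and the cost, and the B-spline on these knots determines the shape. Two questions are not addressed by our argument.

{\bf What is the minimizer in even dimension?} Lemma \ref{lemma neuron} remains true with half-integer $n$. The measure $\mu_f$ is then a fractional derivative, and the locality which gave us its support is lost.

{\bf Does the Lipschitz constant grow exactly like $\sqrt d$?} The slope of the profile at the origin is $-\kappa\,\omega_0/h(1)$, an explicit function of the knots. A matching lower bound is thus a question about their distribution near $0$.

\begin{thebibliography}{99}

\bibitem{B} S. Bernstein, \emph{Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es}, Acta Math. 37 (1914), 1--57.

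\bibitem{dB} C. de Boor, \emph{On calculating with B-splines}, J. Approx. Theory 6 (1972), 50--62.

\bibitem{dBP} C. de Boor and A. Pinkus, \emph{The B-spline recurrence relations of Chakalov and of Popoviciu}, J. Approx. Theory 124 (2003), 115--123.

\bibitem{C} M. G. Cox, \emph{The numerical evaluation of B-splines}, J. Inst. Math. Appl. 10 (1972), 134--149.

\bibitem{CS} H. B. Curry and I. J. Schoenberg, \emph{On P\'olya frequency functions IV: The fundamental spline functions and their limits}, J. Analyse Math. 17 (1966), 71--107.

\bibitem{OWSS} G. Ongie, R. Willett, D. Soudry and N. Srebro, \emph{A function space view of bounded norm infinite width ReLU nets: The multivariate case}, ICLR 2020, arXiv:1910.01635.

\bibitem{PPW} J. Park, I. Pelakh and S. Wojtowytsch, \emph{Minimum norm interpolation by perceptra: Explicit regularization and implicit bias}, NeurIPS 2023, arXiv:2311.06138.

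\bibitem{T} L. N. Trefethen, \emph{Approximation Theory and Approximation Practice}, extended edition, SIAM, 2019.

\bibitem{VC} R. S. Varga and A. J. Carpenter, \emph{On a conjecture of S. Bernstein in approximation theory}, Math. USSR-Sb. 57 (1987), 547--560.

\bibitem{Wi} R. E. Williamson, \emph{Multiply monotone functions and their Laplace transforms}, Duke Math. J. 23 (1956), 189--207.

\bibitem{W} S. Wojtowytsch, \emph{Optimal bump functions for shallow ReLU networks: Weight decay, depth separation and the curse of dimensionality}, arXiv:2209.01173 (2022). Journal version: J. Mach. Learn. Res. 25 (2024), no. 27, 1--49.

\end{thebibliography}

\appendix

\section{Postponed proofs}\label{appendix proofs}

\begin{proof}[Proof of Lemma \ref{lemma neuron}]
By Fubini's theorem, $\phi_t(r)=\int_0^r\int_{\{\rho\nu_1>\sqrt t\}}\nu_1\dd\tau_\nu\dd\rho$. The inner integral vanishes if $\rho^2\leq t$. Otherwise it equals $\frac12$ for $d=1$. For $d\geq3$, the coordinate $\nu_1$ has density $c_d(1-s^2)^{n-1}$ on $[-1,1]$ with a normalizing constant $c_d$, and the inner integral is
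\[
c_d\int_{\sqrt t/\rho}^1s\,(1-s^2)^{n-1}\dd s=\frac{c_d}{2n}\Big(1-\frac t{\rho^2}\Big)^n.
\]
In both cases, taking $t=0$ identifies the constant as $\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma moments}]
Let $\alpha$ represent $f$, and let $\mu$ be its push-forward. The spherical mean of $x\mapsto\sigma(\nu^Tx-b)-\sigma(-b)$ is $\phi_{b^2}$. For $b\geq0$ this is the definition. For $b<0$ it follows from $\sigma(z-b)-\sigma(-b)=z+\sigma(-z-|b|)$ and the symmetry $x\mapsto-x$. By Fubini's theorem and Lemma \ref{lemma neuron},
\[
\bar f(r)=1+\int\phi_t(r)\dd\mu_t=1+\kappa\int_0^r\rho^{-2n}S(\rho^2)\dd\rho,\qquad S(u):=\int(u-t)_+^n\dd\mu_t.
\]
The function $S$ is locally bounded and vanishes on $(-\infty,0]$. The identity shows that $f$ determines $S$ almost everywhere, and that $S=0$ almost everywhere outside $[0,1]$, or outside $[\eps^2,1]$ if $f\in\F_\eps$. Since $\partial_u^{n+1}(u-t)_+^n=n!\,\delta_t$, we have
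\[
n!\,\mu=S^{(n+1)}
\]
as distributions on $\R$. So $\mu$ depends only on $f$ and has the stated support, and $\|\mu\|\leq[f]_\B$ by \eqref{eq seminorm}. As $S$ has compact support, $n!\int q\dd\mu=(-1)^{n+1}\int S\,q^{(n+1)}\dd u=0$ for $q\in\Pn$.

Finally, $\sigma(r\nu_1-\sqrt t)-\sigma(r\nu_1)$ is bounded in modulus by $\sqrt t\leq1$ and tends to $-\sqrt t\,1_{\{\nu_1>0\}}$ as $r\to\infty$. Using $\int1\dd\mu=0$ and dominated convergence, we find
\[
0=\lim_{r\to\infty}\bar f(r)=1+\lim_{r\to\infty}\int\big[\phi_t(r)-\phi_0(r)\big]\dd\mu_t=1-\frac12\int\sqrt t\dd\mu_t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma spline}]
For $n=0$ we have $M=1_{(t_0,t_1]}/(t_1-t_0)$. For $n\geq1$, we show by induction that $M$ is positive on $(t_0,t_{n+1})$ and zero elsewhere. Let $M_-$ and $M_+$ be the splines of degree $n-1$ obtained by omitting the last and the first knot respectively. Their coefficients are $\omega_i(t_{n+1}-t_i)$ and $\omega_i(t_0-t_i)$. Multiply the identity
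\[
(t_{n+1}-t_0)(u-t_i)=(u-t_0)(t_{n+1}-t_i)+(t_{n+1}-u)(t_0-t_i)
\]
by $\omega_i(u-t_i)_+^{n-1}$ and sum over $i$. This gives
\[
(t_{n+1}-t_0)\,M(u)=(u-t_0)\,M_-(u)+(t_{n+1}-u)\,M_+(u).
\]
By the case $n-1$, both terms on the right are non-negative and vanish outside $(t_0,t_{n+1})$, and at each point of this interval at least one of them is positive.
\end{proof}

\end{document}
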